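# An Algebraic Analysis of the Matrix Multitask Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the mistake bound of Cavallanti, Cesa-Bianchi and Gentile for the $2p$-norm matrix multitask Perceptron, for every positive integer $p$ and with the original constants. Earlier proofs go through the Hessian or the uniform smoothness of the Schatten norm. We instead expand the trace that defines the norm, and stop as soon as the update has appeared twice. The constant $2p-1$ then comes from adding an arithmetic progression to its reverse. The argument is self-contained and works directly on rectangular matrices. The only matrix inequality it takes for granted is that a squared Frobenius norm is nonnegative.

**Keywords:** mistake bounds, perceptron algorithm, multitask learning, Schatten norms

## 1. Introduction

This paper concerns the online learning of $K$ binary classification tasks that all receive an example on every trial. For this problem Cavallanti et al. (2010) proposed a matrix version of the $p$-norm Perceptron. Their main theorem (Theorem 9 there) bounds its mistakes in terms of a Schatten norm of the matrix of reference classifiers. It shows that the algorithm can profit from tasks that lie close to a low-dimensional subspace.

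As for the classical Perceptron, the issue is how much the weights can grow on a mistake. In Euclidean space one expands a square and drops the cross term, which is nonpositive. For the Schatten $2p$-norm, the corresponding statement is that a mistake-driven update $M$ of a weight matrix $V$ satisfies

$$\|V+M\|_{s_{2p}}^2 \le \|V\|_{s_{2p}}^2 + (2p-1)\,\|M\|_{s_{2p}}^2 . \tag{1}$$

All the difficulty of the theorem lies in (1). We show that it too can be proven by expanding a product and dropping the cross terms.

### 1.1 Main Contributions

Our contribution is the proof of (1); the inequality and the mistake bound are known. We write $\|V+M\|_{s_{2p}}^{2p}$ as the trace of a product of $2p$ factors and multiply out from the left, leaving untouched every factor after the second occurrence of $M$. The terms with one $M$ are nonpositive because the algorithm made a mistake. The terms with two are bounded by Hölder's inequality, which we prove by a short reflection argument. There are no terms of higher order.

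The proof therefore needs no second derivative, Taylor remainder, limiting argument, or reduction to symmetric matrices. A first derivative is taken only to write down the algorithm's weights, and a singular value decomposition only to rewrite the reference matrix.

Section 2 fixes the protocol and the notation, Section 3 states the theorem, and Section 4 contains the entire proof.

### 1.2 Related Work

The known proofs of (1) are of two kinds. Those of the first kind estimate a second derivative. Cavallanti et al. (2010) compute the Hessian with Kronecker products and commutation matrices, and bound it through a trace inequality obtained by infinite iteration. Juditsky and Nemirovski (2008) pass to symmetric matrices, express the Hessian through divided differences of eigenvalues, and apply Hölder's inequality for traces. Kakade et al. (2012) use convex duality and the uniform convexity theorem of Ball et al. (1994). That theorem is itself a Hessian estimate, reproved with monotone metrics by Zhang (2020) and with complex interpolation by Xu and Zhang (2026). Apart from the first, these works also treat noninteger $p$, which the mistake bound does not require.

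Proofs of the second kind start from a bound on $\|V+M\|_{s_{2p}}^{2p}+\|V-M\|_{s_{2p}}^{2p}$, whose sharp form for even exponents is due to Tomczak-Jaegermann (1974). It follows by expanding both traces in full, applying Hölder's inequality, and comparing binomial coefficients. One must then remove $V-M$. The direct way of doing so loses a factor of two (Huang et al., 2020, Section 4.4), and keeping the constant takes a further concavity argument (Ricard and Xu, 2016; Xu and Zhang, 2026, Theorem 3.1).

The shortest route we can assemble from these ideas is a hybrid. It bounds each term of the second derivative of the trace by the many-factor Hölder inequality, and passes to the power $1/p$ by the chain rule. It then applies Taylor's theorem along a segment, with separate care at the origin. Our proof shares only Hölder's inequality with this route. It replaces the remaining steps by one finite identity and the addition of two scalar sums.

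Several ingredients are borrowed. Lemma 3 is classical (see, e.g., Mehta, 1975). Its proof is the reflection argument behind the chessboard estimates of Fröhlich et al. (1978), a relative of Dyson's trace lemma (see Forrester and Thompson, 2014). Telescoping a product is standard, and so is letting the unknown norm appear on both sides of an even moment bound (e.g., Pisier, 2000). The passage from (1) to the mistake bound is the usual one (Grove et al., 2001; Gentile, 2003; Cavallanti et al., 2010). What we have not seen elsewhere is the proof of Lemma 4.

## 2. The Learning Protocol: Preliminaries

On trial $t$ the learner is shown vectors $x_{1,t},\dots,x_{K,t}\in\mathbb{R}^d$, one per task. It predicts labels $\widehat y_{i,t}\in\{-1,+1\}$ and is then told the true labels $y_{i,t}\in\{-1,+1\}$. The sequence of examples is finite and otherwise arbitrary.

Let $\mathbb{1}_{i,t}$ be $1$ if $\widehat y_{i,t}\ne y_{i,t}$ and $0$ otherwise, so that $\|\mathbb{1}_t\|_1=\sum_i \mathbb{1}_{i,t}$ is the number of mistakes on trial $t$. We write $\mathcal{M}$ for the set of trials with at least one mistake, and $\mu=\sum_{t\in\mathcal M}\|\mathbb{1}_t\|_1$ for the total number of mistakes. A reference matrix $U=[u_1,\dots,u_K]\in\mathbb{R}^{d\times K}$ is charged its hinge loss on the mistaken examples,

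$$L(U)=\sum_{t\in\mathcal M}\sum_{i=1}^K \mathbb{1}_{i,t}\,\max\{0,\,1-y_{i,t}\,u_i^\top x_{i,t}\}.$$

### 2.1 Notation and Definitions

We set $\langle X,Y\rangle=\operatorname{TR}(X^\top Y)$, and denote by $\|X\|_{s_a}$ the $a$-norm of the vector of singular values of $X$. Throughout, $p$ is a positive integer, $n=2p$, and $\|X\|$ stands for $\|X\|_{s_n}$.

A *word* is a sequence of $n$ matrices in $\mathbb{R}^{d\times K}$, called its *letters*. Its *value* is

$$\Lambda(X_1,\dots,X_n)=\operatorname{TR}\big(X_1^\top X_2\,X_3^\top X_4\cdots X_{n-1}^\top X_n\big),$$

which is linear in each letter. We write $X^{(k)}$ for $k\ge 0$ consecutive copies of the letter $X$, and put $X^\sharp=X(X^\top X)^{p-1}$. Then

$$\Lambda\big(V^{(n)}\big)=\|V\|^n,\qquad \Lambda\big(V^{(i-1)},M,V^{(n-i)}\big)=\langle V^\sharp,M\rangle\quad (i=1,\dots,n). \tag{2}$$

For the second identity, use cyclicity of the trace to bring $M^\top$ to the front when $i$ is odd, and $M$ to the end when $i$ is even.

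## 3. The $2p$-norm Matrix Multitask Perceptron

The algorithm is shown in Figure 1. By (2) and multilinearity, the gradient of $\|V\|^n$ is $nV^\sharp$. Hence the matrix used for prediction is

$$W=\nabla\tfrac12\|V\|^2=\|V\|^{2-n}\,V^\sharp, \tag{3}$$

with $W=0$ when $V=0$.

> **Parameters:** Positive integer $p$.
>
> **Initialization:** $V=0\in\mathbb{R}^{d\times K}$.
>
> On each trial $t=1,2,\dots$
>
> 1. Compute $W=[w_1,\dots,w_K]=\nabla\frac12\|V\|^2$;
> 2. Receive $x_{i,t}$ and predict $\widehat y_{i,t}=\operatorname{SGN}(w_i^\top x_{i,t})$ for $i=1,\dots,K$, breaking ties arbitrarily;
> 3. Receive the labels, and let $M_t$ be the matrix with $i$-th column $\mathbb{1}_{i,t}\,y_{i,t}\,x_{i,t}$;
> 4. Update $V\leftarrow V+M_t$.

Figure 1: The algorithm of Cavallanti et al. (2010).

**Theorem 1 (Cavallanti et al., 2010, Theorem 9)** *Let $p$ be a positive integer and $2q=\frac{2p}{2p-1}$. On any finite sequence of examples, and for every $U\in\mathbb{R}^{d\times K}$, the algorithm in Figure 1 satisfies*

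$$\mu\le L(U)+(2p-1)\big(\mathbf{M}_{s_{2p}}\|U\|_{s_{2q}}\big)^2+\mathbf{M}_{s_{2p}}\|U\|_{s_{2q}}\sqrt{(2p-1)\,L(U)},$$

*where*

$$\mathbf{M}_{s_{2p}}=\max_{t\in\mathcal M}\frac{\|M_t\|_{s_{2p}}}{\sqrt{\|\mathbb{1}_t\|_1}}$$

*and an empty maximum is zero.*

**Remark 2** *We do not assume that instances have unit length. As a consequence, Theorem 1 also contains the bound of Cavallanti et al. (2010, Theorem 1) for adversarially chosen tasks. In their notation, take $p=1$ and a single task with instances $A_\otimes^{-1/2}\phi_t$ and reference vector $A_\otimes^{1/2}u$. Predictions and hinge losses are unchanged, while $\|U\|_{s_2}^2=u^\top A_\otimes u$ and $\mathbf{M}_{s_2}^2\le\max_i (A^{-1})_{i,i}$.*

## 4. Analysis

We first bound the value of a word, then the effect of one update, and finally the number of mistakes.

### 4.1 Hölder's Inequality by Reflection

If a word is cut into two halves and each half is completed by its mirror image, the average value does not decrease. For $n=4$, for instance,

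$$2\Lambda(X_1,X_2,X_3,X_4)\le\Lambda(X_1,X_1,X_4,X_4)+\Lambda(X_2,X_2,X_3,X_3).$$

Repeating this operation spreads one letter over the whole word.

**Lemma 3** *Every word satisfies $\Lambda(X_1,\dots,X_n)\le\|X_1\|\cdots\|X_n\|$.*

**Proof** The claim is trivial if a letter is zero, so by scaling we may assume that all letters have norm one. Let $\tau$ be the largest value among the finitely many words with letters in $\{X_1,\dots,X_n\}$, and call a word of value $\tau$ *optimal*. It suffices to find an optimal word of the form $X^{(n)}$, for then $\tau=\|X\|^n=1$.

Suppose an optimal word begins with $r$ copies of a letter $X$, where $1\le r\le p$. Let $F_i$ be its $i$-th letter, transposed when $i$ is odd, with positions read modulo $n$. Put

$$P=F_{r-p+1}\cdots F_r,\qquad Q=F_{r+1}\cdots F_{r+p}.$$

Since $\langle P-Q^\top,P-Q^\top\rangle\ge0$, we have

$$2\tau=2\operatorname{TR}(PQ)\le\operatorname{TR}(PP^\top)+\operatorname{TR}(Q^\top Q).$$

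Positions $r+1-j$ and $r+j$ have opposite parity. Hence $\operatorname{TR}(PP^\top)$ is the value of the word obtained by copying the letter in position $r+1-j$ to position $r+j$, for $j=1,\dots,p$. Copying in the other direction gives a word of value $\operatorname{TR}(Q^\top Q)$. Neither value exceeds $\tau$, so both words are optimal. The first begins with $2r\ge r+1$ copies of $X$.

Starting from any optimal word and applying this step for $r=1,\dots,p$, we reach $X^{(n)}$. ■

### 4.2 The Effect of One Update

We can now prove (1).

**Lemma 4** *If $V,M\in\mathbb{R}^{d\times K}$ satisfy $\langle V^\sharp,M\rangle\le0$, then $\|V+M\|^2\le\|V\|^2+(n-1)\|M\|^2$.*

**Proof** Let $B=V+M$. There is nothing to prove unless $\|B\|>\|V\|$, so we scale to have $\|B\|=1$ and $\rho=\|V\|<1$.

Substitute $V+M$ for the letters of $\Lambda(B^{(n)})$ from left to right, stopping in each term as soon as $M$ has been chosen twice. By (2), this gives the identity

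$$1=\rho^n+n\langle V^\sharp,M\rangle+\sum_{1\le i<j\le n}\Lambda\big(V^{(i-1)},M,V^{(j-i-1)},M,B^{(n-j)}\big).$$

By Lemma 3 the term indexed by $(i,j)$ is at most $\rho^{j-2}\|M\|^2$, and each $j$ comes with $j-1$ values of $i$. Dropping the nonpositive middle term, we obtain

$$1-\rho^n\le T\,\|M\|^2,\qquad\text{where}\quad T=1+2\rho+\dots+(n-1)\rho^{n-2}. \tag{4}$$

The coefficients of $T$ increase while the powers of $\rho$ decrease, so reversing the coefficients can only enlarge the sum. Thus

$$T\le\sum_{k=0}^{n-1}(n-1-k)\,\rho^k,\qquad\text{while}\qquad \rho\,T=\sum_{k=0}^{n-1}k\,\rho^k .$$

Adding the two gives $(1+\rho)T\le(n-1)(1+\rho+\dots+\rho^{n-1})$. We multiply by $1-\rho$ and use (4):

$$(1-\rho^2)\,T\le(n-1)(1-\rho^n)\le(n-1)\,T\,\|M\|^2 .$$

Dividing by $T\ge1$ proves the lemma. ■

**Remark 5** *Stopping the expansion is what makes the argument work. Write $v=\|V\|$ and $h=\|M\|$. A full expansion gives $\|V+M\|^n\le(v+h)^n-nv^{n-1}h$. This agrees with the desired bound $(v^2+(n-1)h^2)^p$ to second order in $h$, but for $p\ge2$ and $v>0$ it has a positive cubic term, and so is too weak for small $h$. The two kinds of proof in Section 1.2 dispose of that term by letting $h$ tend to zero or by cancelling it against $V-M$. Here it is absorbed in the unexpanded letters $B$.*

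### 4.3 Counting the Mistakes

**Proof [Theorem 1]** A mistake on task $i$ implies $y_{i,t}\,w_i^\top x_{i,t}\le0$. Hence $\langle W,M_t\rangle\le0$ on every trial, and by (3) Lemma 4 applies to every update. The final matrix $V=\sum_{t\in\mathcal M}M_t$ therefore satisfies

$$\|V\|^2\le(n-1)\sum_{t\in\mathcal M}\|M_t\|^2\le(n-1)\,\mathbf{M}_{s_{2p}}^2\,\mu . \tag{5}$$

Let $Y$ be obtained from a singular value decomposition of $U$ by raising each singular value to the power $1/(n-1)$. Then $Y^\sharp=U$ and $\|Y\|^{n-1}=\|U\|_{s_{2q}}$. The definition of the hinge loss, (2), and Lemma 3 give

$$\mu-L(U)\le\sum_{t\in\mathcal M}\sum_{i=1}^K\mathbb{1}_{i,t}\,y_{i,t}\,u_i^\top x_{i,t}=\langle U,V\rangle=\Lambda\big(Y^{(n-1)},V\big)\le\|U\|_{s_{2q}}\|V\| . \tag{6}$$

Set $c=\sqrt{n-1}\;\mathbf{M}_{s_{2p}}\|U\|_{s_{2q}}$. Together, (5) and (6) say that $\sqrt\mu\,(\sqrt\mu-c)\le L(U)$. The two factors cannot both exceed $\sqrt{L(U)}$, so $\sqrt\mu\le c+\sqrt{L(U)}$. Consequently

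$$\mu\le L(U)+c\sqrt\mu\le L(U)+c^2+c\sqrt{L(U)},$$

which is the stated bound. ■

## 5. Conclusions and Open Problems

The mistake bound for the matrix multitask Perceptron follows from one reflection argument and one partial expansion of a product. We mention two directions left open by this approach.

1. The proof uses the integrality of $p$, which is also a hypothesis of the original theorem. Inequality (1) holds for all real $p\ge1$ as a consequence of Ball et al. (1994), and we do not know an equally elementary proof in that range.

2. Lemma 4 uses nothing about matrices beyond multilinearity, (2), and Lemma 3. Other norms arise from multilinear forms with a Hölder inequality, such as the generalized Gowers norms of Hatami (2009). It is natural to ask whether they express useful notions of relatedness for tasks arranged in a tensor.

## References

K. Ball, E.A. Carlen, and E.H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

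G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Linear algorithms for online multitask classification. *Journal of Machine Learning Research*, 11:2901–2934, 2010.

P.J. Forrester and C.J. Thompson. The Golden–Thompson inequality: Historical aspects and random matrix applications. *Journal of Mathematical Physics*, 55:023503, 2014.

J. Fröhlich, R. Israel, E.H. Lieb, and B. Simon. Phase transitions and reflection positivity. I. General theory and long range lattice models. *Communications in Mathematical Physics*, 62:1–34, 1978.

C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53(3):265–299, 2003.

A.J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43(3):173–210, 2001.

H. Hatami. On generalizations of Gowers norms and their geometry. arXiv:0903.3237, 2009.

D. Huang, J. Niles-Weed, J.A. Tropp, and R. Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

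A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

S.M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13:1865–1890, 2012.

C.L. Mehta. Hölder's inequality for matrices. *Pramana*, 4(5):242–245, 1975.

G. Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. *Illinois Journal of Mathematics*, 44:901–923, 2000.

É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Annals of Probability*, 44(2):867–882, 2016.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica*, 50:163–182, 1974.

Z. Xu and T. Zhang. Sharp tangent inequalities in noncommutative $L_p$-spaces. arXiv:2609.16202, 2026.

H. Zhang. Optimal 2-uniform convexity of Schatten classes revisited. arXiv:2011.00354, 2020.
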